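# Can deep ResNets be learned from queries without generic weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with one hidden layer can be reconstructed from value queries if its weight vectors are linearly independent. Known polynomial-time guarantees for deeper networks restrict the depth and assume weights in general position. We show that, for residual networks (ResNets), linear independence alone suffices for learning at any depth. Two examples first show that neither queries nor random examples are enough by themselves. Our main theorem combines the two. If the vectors through which the neurons read the residual stream are linearly independent, then a scalar-valued ResNet is PAC learnable with value queries in polynomial time, under every input distribution. All other weights are arbitrary, and the activations may be unknown continuous piecewise linear functions. For ReLU activations, the learned network has no more neurons than the target. We also show that almost every ReLU target in this class can be recovered exactly without examples, and that learning becomes cryptographically hard if independence is dropped.

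## 1 Introduction

Which neural networks can be learned in polynomial time? With random examples alone, most positive results concern a single hidden layer. They cover networks with many outputs under symmetric or Gaussian inputs [14, 3], a single residual unit [23], and positive sums of ReLUs under Gaussian inputs [13]. For deep ReLU networks under Gaussian inputs, the algorithm of Chen et al. [10] takes time exponential in the number of neurons. Large depth does become tractable when the labels reveal intermediate steps of the computation [11, 20].

A learner that sees only the final output can instead be allowed **value queries**, that is, evaluations of the target at points of its choice. Milli et al. [21] and Jagielski et al. [19] use queries to reconstruct one-hidden-layer ReLU networks with linearly independent weight vectors. Chen et al. [9] learn all one-hidden-layer networks in Gaussian square loss. Daniely and Granot [12] reach two hidden layers, under general position and further structural assumptions. Some assumption is necessary, since unrestricted deep networks are hard to learn even with queries [8]. This leaves a basic question open: *does linear independence, which suffices for one hidden layer, give a polynomial-time algorithm at arbitrary depth?*

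Extraction attacks on deep networks [7, 22, 6] locate the kinks that neurons leave in the output, and they work well in experiments. They do not provide a worst-case guarantee. With arbitrary weights, a neuron may leave no kink outside an exponentially small region, different paths may cancel, and very different networks may compute the same function.

Worst-case results at unbounded depth are known for tree-shaped models on disjoint input variables, such as read-once formulas [2] and nonoverlapping perceptron networks [16]. For circuits that reuse intermediate values, Angluin et al. [1] let the learner overwrite named wires. Their polynomial-time algorithms cover constant depth, or logarithmic depth with bounded fan-in. In a ResNet, each neuron may depend on all neurons in earlier blocks, and the learner has no access to individual wires.

### 1.1 Summary of contributions

We answer the question affirmatively for ResNets. Section 3 gives two examples that explain our choice of learning model.

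▸ There are networks with independent reads for which queries alone require exponential time.

▸ If one-way functions exist, random examples alone are also insufficient, even when each comes with the gradient of the target.

Section 4 contains the main result.

▸ Given any finite set of inputs, a deterministic polynomial-time query algorithm finds a small ResNet that agrees with the target on that set. This yields distribution-free PAC learning. Apart from independence of the reads, there is no condition on depth, norms, conditioning, or the position of the weights.

Section 5 examines the assumptions.

▸ For almost all weights, ReLU networks with independent reads can be recovered exactly from queries alone. This includes every one-hidden-layer network with independent weight vectors.

▸ Without independence, learning from examples and queries is hard, even when there are fewer neurons than input dimensions.

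## 2 Preliminaries

Write $\sigma(t)=\max\{t,0\}$. A ResNet with $L$ blocks and input $x\in\mathbb R^d$ computes

$$h_0=x,\qquad h_l=h_{l-1}+V_l\,\phi(U_lh_{l-1}+b^{(l)}),\qquad f(x)=w^Th_L+b_0 .$$

Here $\phi$ applies to each neuron its own activation, a continuous piecewise linear function with finitely many breakpoints.

Number the neurons $1,\dots,k$ block by block. Let $u_j$ be the row of $U_l$, and $v_j$ the column of $V_l$, that belong to neuron $j$. Unrolling the skip-connections gives

$$z_j(x)=u_j^Tx+b_j+\sum_{i<j}A_{ji}\,\phi_i(z_i(x)),\qquad f(x)=w^Tx+b_0+\sum_{j=1}^k c_j\,\phi_j(z_j(x)).\tag{1}$$

In this formula $c_j=w^Tv_j$, and $A_{ji}=u_j^Tv_i$ if $i$ lies in an earlier block than $j$, with $A_{ji}=0$ otherwise. We work with the general form (1), allowing any $A$ and $c$. We call $u_j$ the **read** of neuron $j$.

All parameters are rational, including the breakpoints, slopes and intercepts of the activations. The learner knows a bound $B\ge\max\{d,k\}$ on their total encoding length. A value query at $x\in\mathbb Q^d$ returns $f(x)$ exactly. Examples are drawn from an unknown distribution $\mathcal P$ on $\mathbb Q^d$, and the error of a hypothesis $\hat f$ is

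$$\operatorname{err}(\hat f)=\Pr_{x\sim\mathcal P}\,[\hat f(x)\ne f(x)].$$

Running time is counted in bit operations, and hypotheses must be evaluable in polynomial time.

## 3 Motivating examples

Both examples below are ReLU networks of the form (1) with linearly independent reads.

### 3.1 Queries alone can miss the function

For $a\in\{\pm1\}^d$, let $f_a(x)=\sigma(\min_i a_ix_i)$. To put this in the form (1), write $y_i=a_ix_i$, set $g_1=0$, and define

$$g_i=\sigma(y_i-y_{i-1}+g_{i-1}),\qquad 2\le i\le d.$$

Induction gives $y_i-g_i=\min_{j\le i}y_j$, so $f_a=\sigma(y_d-g_d)$. The reads correspond to $y_2-y_1,\dots,y_d-y_{d-1},y_d$, which are independent.

**Proposition 1.** *Consider a learner that receives no examples and makes at most $q$ queries. For some target $\pm f_a$, with $\mathcal P$ the point mass at $a$, it achieves error below one with probability at most $1/2+q2^{-d}$.*

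*Proof.* Draw $a$ and the sign uniformly, and run the learner with every query answered by zero. This run is independent of the target, so its output is correct at $a$ with probability at most $1/2$. The true run differs only if one of these queries lies in the open orthant containing $a$. That event has probability at most $q2^{-d}$. ∎

### 3.2 Examples alone can hide a circuit, even with gradients

**Proposition 2.** *If one-way functions exist, no polynomial-time algorithm PAC learns ReLU networks with independent reads from triples $(x,f(x),\nabla f(x))$ with $x\sim\mathcal P$.*

*Proof.* One-way functions yield pseudorandom functions [15, 17]. Let $C$ be a NOR circuit computing one. Replace gate $j$, with inputs $\alpha,\alpha'$, by the neuron $\sigma(1+s_j-\alpha-\alpha')$, where $s_j$ is a new input coordinate. Let $G$ be the output neuron. With two more coordinates $s',s''$, put

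$$f=\sigma\big(s''+\tfrac13-\sigma(s'+G-\tfrac13)\big).$$

Each neuron reads a coordinate that no other neuron reads, so the reads are independent.

Let $\mathcal P$ choose a uniform Boolean input $\xi$ and set the new coordinates to zero. In a neighborhood of such a point, $f=(1-C(\xi))(\frac13+s'')$. Thus the value and gradient can be computed from $C(\xi)$. A learner would then predict $C$ on fresh inputs, contradicting pseudorandomness. ∎

An algorithm therefore needs examples to tell it where to look, and it must be able to move away from them.

## 4 Deep ResNets with independent reads are learnable in polynomial time

### 4.1 Problem setup

We make one assumption on the target.

**Assumption 1.** *The reads $u_1,\dots,u_k$ are linearly independent.*

For a ResNet, this says that the matrix obtained by stacking $U_1,\dots,U_L$ has full row rank. In particular $k\le d$, and the depth can be as large as $d$. The assumption does not involve the matrices $V_l$, the readout, the biases or the activations. The learner knows none of these, nor how the neurons are divided into blocks.

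### 4.2 Theorem statement and discussion

**Theorem 3.** *Suppose $f$ has the form (1) and satisfies Assumption 1. There is a deterministic algorithm that takes $B$ and a finite set $X\subset\mathbb Q^d$, makes value queries, and returns $\hat f$ with $\hat f=f$ on $X$. Its running time is polynomial in $B$ and the encoding length of $X$. Moreover:*

- *$\hat f$ is a ReLU ResNet with at most $k$ blocks and one extra stream coordinate. Its encoding length is $\operatorname{poly}(B)$, whatever $X$ is.*
- *If the activations are known to be ReLUs, then $\hat f$ has the form (1), has at most $k$ neurons, and satisfies Assumption 1.*

Appendix A contains the proof. Since the size of $\hat f$ does not grow with $X$, fitting a sample implies learning.

**Corollary 4.** *For every distribution $\mathcal P$, running the algorithm on $(\operatorname{poly}(B)+\log(1/\delta))/\epsilon$ examples gives $\operatorname{err}(\hat f)\le\epsilon$ with probability at least $1-\delta$.*

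*Proof.* This is Occam's razor [5]. There are $2^{\operatorname{poly}(B)}$ possible outputs. Each one with error above $\epsilon$ fits $m$ examples with probability at most $e^{-\epsilon m}$. Apply a union bound. ∎

The proof of Theorem 3 rests on one consequence of independence. Wherever the first neuron has a given slope, there is a fixed input direction that moves this neuron and leaves all later pre-activations unchanged. Yun et al. [24] use such directions, which later blocks do not read, to analyze critical points of ResNets. Here the direction is parallel to every kink of every later neuron in that region. Hence a search for kinks with linearly independent normals, started at a suitable point, cannot finish without finding a kink of the first neuron. Individual kinks are located by bisection, as in [4, 21, 7].

Each round of the algorithm has three steps.

1. Simplify the target without changing it on $X$, until the gradients found so far affinely span all its gradients.
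2. List polynomially many kinks, one of which belongs to the first neuron.
3. Try to split off a residual block along each listed kink, checking the result on $X$.

The algorithm never decides which candidate is the true first neuron. It accepts any candidate that works on $X$. The remaining function is defined as a limit of the target along a ray, and such a limit satisfies Assumption 1 whichever candidate was accepted. This is why no identifiability or general position is needed.

**Example.** Take any feedforward piecewise linear network with $k$ neurons, of any width and depth. Suppose the learner can supply a second input $s\in\mathbb Q^k$ that shifts the biases by $Es$, where $E$ is an unknown invertible rational matrix. As a function of $(x,s)$, this network satisfies Assumption 1. Corollary 4 applies to distributions supported on $s=0$. So the ability to shift biases, even through an unknown mixing matrix, makes every such network learnable.

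## 5 The roles of examples and independence

### 5.1 Exact recovery for almost all weights

In Section 3.1, many activation patterns give the same affine function. Call a ReLU network **transparent** if distinct activation patterns give distinct affine functions. For these networks, examples are unnecessary.

**Theorem 5.** *A transparent ReLU network satisfying Assumption 1 can be recovered exactly, as a function on $\mathbb R^d$, from value queries in time $\operatorname{poly}(B)$. Under Assumption 1, transparency fails only on a set of parameters of Lebesgue measure zero, both for (1) and for ResNets. It always holds for one hidden layer once the neurons with $c_j=0$ are removed.*

The proof is in Appendix B.

### 5.2 Hardness without independence

The inequality $k\le d$ cannot replace Assumption 1. The following is a simple variant of the query lower bound of Chen et al. [8]. We prove it in Appendix C for completeness.

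**Proposition 6.** *If one-way functions exist, ReLU networks of the form (1) with $k\le d$ are not PAC learnable with value queries in polynomial time.*

## 6 Conclusion

Linear independence of the reads makes piecewise linear ResNets learnable from examples and value queries, at any depth and under any distribution. Neither source of information can be dropped in general. Our algorithm relies on exact answers, and our assumption limits the number of neurons to the input dimension. We do not know whether the result extends to inverse-polynomial noise, to queries that reveal only the sign of the output, or to reads with a small rank deficiency.

## A Proof of Theorem 3

### A.1 Notation

**Pieces and walls.** The breakpoints of each activation divide $\mathbb R$ into closed intervals. A *pattern* $\omega$ selects one interval for each neuron. Replacing each activation by its affine formula on the selected interval turns $z_j$ and $f$ into affine functions $z_{j,\omega}$ and $\ell_\omega$.

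The *cell* $C_\omega$ is the set where every $z_{j,\omega}$ lies in its selected interval. The cells cover $\mathbb R^d$, and on $C_\omega$ we have $z_j=z_{j,\omega}$ and $f=\ell_\omega$. We call $\ell_\omega$ a *piece*, and a *piece at $x$* if $x\in C_\omega$. A *wall* of neuron $j$ is a function $z_{j,\omega}-\theta$, where $\theta$ is a breakpoint of $\phi_j$.

For each pattern,

$$\nabla z_{j,\omega}\in u_j+\operatorname{span}(u_1,\dots,u_{j-1}).\tag{2}$$

These $k$ gradients are therefore independent, and every cell has nonempty interior. So the set of pieces depends only on the function computed. Let $\mathcal D(f)$ be the span of all differences $\nabla\ell_\omega-\nabla\ell_{\omega'}$. It lies in the span of the reads, so $\dim\mathcal D(f)\le k$.

**Frozen networks.** To *freeze* a neuron is to replace its activation permanently by one of its affine formulas. A *frozen network* is obtained from $f$ by freezing some neurons, including all those without breakpoints. The other neurons are *free*.

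After the frozen neurons are substituted out, the network again has the form (1), and its reads are independent by (2). Its cells are defined using only its free neurons. Its pieces and walls are among those of $f$. Throughout, $g$ denotes a function computed by a frozen network.

**Heights.** A vector has *height* at most $H$ if it equals $a/Q$ for an integer vector $a$ and an integer $Q$ with $\|a\|_\infty\le H$ and $1\le Q\le H$. The height of an affine function is that of its coefficient vector.

Each coefficient of a wall or piece is a sum of $2^{O(k)}$ products of distinct parameters. Hence we can compute from $B$ an integer $K_0=2^{\operatorname{poly}(B)}\ge2$ that bounds the heights of all walls, pieces and differences of pieces.

Put $K_1=d!\,K_0^d$. By Cramer's rule, the orthogonal complement of vectors of height at most $K_0$ has an integer basis with entries at most $K_1$ in absolute value. Such a basis can be computed in polynomial time, and we always use one. Let $K$ be the least power of two with $K\ge 2dK_0^4K_1$, and set

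$$R=K+1,\qquad M(x)=\lceil K_0^2(1+\|x\|_1)\rceil+1 .$$

A point is *generic* if no nonzero affine function of height at most $K$ vanishes there. This is a condition on query points only. A generic point lies in exactly one cell, and distinct pieces take distinct values at it.

### A.2 Three basic operations

**Lemma A.1 (finding a piece).** *Given $x\in\mathbb Q^d$, we can compute a generic point $\tilde x$ and the piece of $g$ at $\tilde x$, using $d+1$ evaluations of $g$. This piece, denoted $\pi_g(x)$, is also a piece at $x$.*

*Proof.* Let $Q$ be a common denominator of $x$. Set $\tilde x=x+\nu/Q$ with $\nu=(R^{-1},\dots,R^{-d})$. For a nonzero integer vector $a$ with $\|a\|_\infty\le K$, we have $0<|a^T\nu|<1$. Also $a_0+a^Tx\in\mathbb Z/Q$ for every integer $a_0$.

So $\tilde x$ is generic, and every wall that is nonzero at $x$ has the same sign at $\tilde x$. The cell containing $\tilde x$ therefore contains $x$. Coordinate steps of length $1/(2K_0QR^d)$ from $\tilde x$ cross no wall, so finite differences give the piece exactly. ∎

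**Lemma A.2 (limits along rays).** *For $p\in\mathbb Z^d$, there are a number $\kappa_p$ and a frozen network $g_p$ such that*

$$g(x+Tp)=g_p(x)+T\kappa_p\qquad\text{for all }x\text{ and all }T\ge M(x).\tag{3}$$

*Every piece $\ell$ of $g_p$ is a piece of $g$ and satisfies $\nabla\ell^Tp=\kappa_p$. For $q\in\mathbb Z^d$, we have $(g_p)_q=g_{M(q)p+q}$.*

*Proof.* Write $g$ in the form (1) using only its free neurons. Define recursively

$$\zeta_j=u_j^Tp+\sum_{i<j}A_{ji}\lambda_i\zeta_i .$$

Here $\lambda_i$ is the rightmost slope of $\phi_i$ if $\zeta_i>0$, and its leftmost slope otherwise. Let $g_p$ be obtained by freezing each neuron with $\zeta_j\ne0$ on the corresponding extreme interval. Denote its pre-activations by $z_j'$.

Consider any pattern $\omega$ of $g$ that selects these extreme intervals. Induction gives $\nabla z_{j,\omega}^Tp=\zeta_j$, because the other neurons contribute zero. Likewise $\nabla\ell_\omega^Tp$ has the same value $\kappa_p$ for all such patterns.

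A nonzero $\zeta_j$ has absolute value at least $1/K_0$. For each breakpoint $\theta$, we have $|z'_j(x)-\theta|\le K_0(1+\|x\|_1)$. So if $T\ge M(x)$ and $\zeta_j\ne0$, the number $z_j'(x)+T\zeta_j$ lies in the chosen extreme interval. Induction gives $z_j(x+Tp)=z'_j(x)+T\zeta_j$, and (3) follows.

Finally, let $\omega$ be a pattern that respects all the freezing in $(g_p)_q$. The number $\nabla z_{j,\omega}^T(M(q)p+q)$ has the sign of $\zeta_j$ when $\zeta_j\ne0$, and the sign of $\nabla z_{j,\omega}^Tq$ otherwise. By induction, the direction $M(q)p+q$ freezes the same neurons on the same intervals as $p$ followed by $q$. ∎

Positive scaling of $p$ does not change $g_p$, so we also use this notation for rational $p$. By (3), $g_p$ depends only on the function $g$, and

$$\mathcal D(g_p)\subseteq\mathcal D(g)\cap p^\perp.\tag{4}$$

Every function used by the algorithm will be stored as $f_P$ for a single integer vector $P$. It can then be evaluated with two queries, since

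$$f_P(x)=2f(x+M(x)P)-f(x+2M(x)P).$$

Next, consider a line $x+tv$ with $v\in\mathbb Z^d\setminus\{0\}$. Call $t$ *critical* if some wall is nonconstant on the line and vanishes at $x+tv$. Between consecutive critical values, the set of cells containing $x+tv$ is constant. All critical values have absolute value less than $M(x)$.

Let $Q$ be a common denominator of $x$, and put

$$\Delta=K_0\|v\|_1,\qquad\eta=\frac1{2Q\Delta^2}.$$

If $t$ is critical, then $Qt$ has denominator at most $\Delta$. This has two consequences.

- An interval of length $\eta$ contains at most one critical value.
- A critical value is either on the grid $\eta\mathbb Z$ or at distance at least $\eta/\Delta$ from it.

**Lemma A.3 (finding a different slope).** *Given rational $x,\kappa$ and $T>0$ with $g(x+Tv)\ne g(x)+T\kappa$, we can find in polynomial time a number $t\in(0,T)$ such that $\ell=\pi_g(x+tv)$ satisfies $\nabla\ell^Tv\ne\kappa$.*

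*Proof.* Choose $Q$ to be a denominator of $T$ as well. Bisection gives adjacent grid points $t_0<t_1$ in $[0,T]$ at which $g(x+tv)-t\kappa$ takes different values. By the two facts above, the points $t_0+\eta/(2\Delta)$ and $t_1-\eta/(2\Delta)$ are noncritical, and every slope of this function on $[t_0,t_1]$ occurs at one of them. One of these slopes is nonzero. At a noncritical point, every piece has the same slope along the line as $g$. ∎

### A.3 Step 1: finding gradients that span

**Lemma A.4.** *Given $g$ and a finite set $X$, we can compute $p\in\mathbb Z^d$ and generic points $y_0,\dots,y_r$, with $r\le k$, such that:*

1. *$g_p=g$ on $X$;*
2. *the gradient of every piece of $g_p$ lies in the affine hull of $\nabla g_p(y_0),\dots,\nabla g_p(y_r)$.*

*Proof.* Start with any generic point $y_0$. Given $y_0,\dots,y_r$, let $\ell_i=\pi_g(y_i)$ and

$$S=\operatorname{span}\{\nabla\ell_i-\nabla\ell_0: i\le r\}.$$

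Let $e_1,e_2,\dots$ be our integer basis of $S^\perp$. Set $p=\sum_iR^ie_i$ and $\kappa=\nabla\ell_0^Tp$. If $a$ is an integer vector with $\|a\|_\infty\le K_0$, then $|a^Te_i|\le K<R$. Hence $a^Tp=0$ implies $a^Te_i=0$ for all $i$, that is, $a\in S$.

For each $x\in X\cup\{y_0,\dots,y_r\}$ and each $T\in\{M(x),2M(x)\}$, test whether

$$g(x+Tp)=g(x)+T\kappa .$$

If a test fails, then $p\neq0$, and Lemma A.3 finds a piece $\ell$ with $(\nabla\ell-\nabla\ell_0)^Tp\ne0$. Add the generic point at which this piece was computed to the list, and repeat. Each addition enlarges $S\subseteq\mathcal D(g)$, so all tests pass after at most $k$ additions.

At that point, (3) gives $\kappa_p=\kappa$, and $g_p=g$ at all tested points. This proves the first claim. Since $y_i$ is generic and $g_p(y_i)=\ell_i(y_i)$, the piece of $g_p$ at $y_i$ is $\ell_i$. Every piece $\ell$ of $g_p$ satisfies $(\nabla\ell-\nabla\ell_0)^Tp=0$ by Lemma A.2. Hence $\nabla\ell-\nabla\ell_0\in S$, which proves the second claim. ∎

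### A.4 Step 2: listing a wall of the first neuron

Suppose $g$ is not affine. For the analysis, fix a frozen network computing $g$ with as few free neurons as possible. Write it in the form (1), numbering only its free neurons. The algorithm does not need this representation.

For $\lambda\in\mathbb R$, independence of the reads gives a unique vector $\beta_\lambda$ in their span with

$$u_1^T\beta_\lambda=1,\qquad u_j^T\beta_\lambda=-\lambda A_{j1}\quad(j\ge2).$$

Put $\rho_\lambda=w^T\beta_\lambda+\lambda c_1$. Both $\beta_\lambda$ and $\rho_\lambda$ are affine in $\lambda$.

**Lemma A.5.** *If neuron 1 has slope $\lambda$ in the pattern $\omega$, then*

$$\nabla z_{j,\omega}^T\beta_\lambda=0\quad(j\ge2),\qquad\nabla\ell_\omega^T\beta_\lambda=\rho_\lambda .$$

*Proof.* Differentiate (1) along $\beta_\lambda$ with the pattern fixed. The output of neuron 1 changes at rate $\lambda$. For $j\geq 2$, its contribution $\lambda A_{j1}$ to $z_j$ cancels $u_j^T\beta_\lambda$. Neurons $2,\dots,j-1$ contribute zero by induction. The network output therefore changes at rate $w^T\beta_\lambda+\lambda c_1$. ∎

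**Procedure Walls$(g,y)$.** The input $y$ is generic. Let $\ell=\pi_g(y)$, and start with an empty list $N$.

1. Compute the integer basis of $\{\nabla\psi:\psi\in N\}^\perp$.
2. Among the basis vectors and their negatives, look for $e$ with $\pi_g(y+M(y)e)\ne\ell$. If there is none, return $N$.
3. On the line $y+te$, use bisection to find adjacent grid points $t_0<t_1$ with $\pi_g(y+t_0e)=\ell$ and $\ell':=\pi_g(y+t_1e)\ne\ell$.
4. Add $\ell'-\ell$ to $N$, and go to step 1.

**Lemma A.6.** *Every function added to $N$ is a nonzero multiple of a wall $z_{j,\omega}-\theta$, for a pattern with $\ell_\omega=\ell$. The procedure stops after at most $k$ additions.*

*Proof.* We first show that at each point of the line, at most one neuron is at a breakpoint. Otherwise, two walls $\psi,\psi'$ of different neurons, in the same pattern, vanish there. Their gradients are independent by (2). Neither wall vanishes at $y$, so both are nonconstant on the line. Thus

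$$(\nabla\psi^Te)\,\psi'-(\nabla\psi'^Te)\,\psi$$

is a nonzero affine function of height at most $K$. It is constant on the line, so it vanishes at $y$. This contradicts genericity.

By Lemma A.1, there are cells $C_\omega\ni y+t_0e$ and $C_{\omega'}\ni y+t_1e$ with pieces $\ell$ and $\ell'$. The interval $[t_0,t_1]$ has at most one critical value, so these closed cells share a point of the line. Hence $\omega$ and $\omega'$ differ in exactly one neuron $j$, where they select the two intervals adjacent to a breakpoint $\theta$.

The two formulas for $\phi_j(z)$ differ by a multiple of $z-\theta$. All later computations are the same affine maps in both patterns. So $\ell'-\ell$ is a multiple of $z_{j,\omega}-\theta$.

This wall vanishes somewhere on the line but not at $y$, so its gradient is not orthogonal to $e$. The gradients in $N$ are therefore linearly independent. They lie in $\mathcal D(g)$, so there are at most $k$ of them. ∎

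**Lemma A.7.** *Suppose the gradients of $g$ at generic points $y_0,\dots,y_r$ affinely span the gradients of all its pieces. Then some call* Walls$(g,y_i)$ *returns a nonzero multiple of a wall of neuron 1.*

*Proof.* Let $\lambda_0$ be the leftmost slope of $\phi_1$. Suppose every piece $\ell$ satisfied $\nabla\ell^T\beta_{\lambda_0}=\rho_{\lambda_0}$. Then $g$ would have constant slope along $\beta_{\lambda_0}$, so $g=g_{-\beta_{\lambda_0}}$. The latter network has neuron 1 frozen, contradicting minimality. By the spanning assumption, the equality therefore fails for $\ell=\pi_g(y_i)$, for some $i$. Write $y=y_i$.

The affine function $\lambda\mapsto\nabla\ell^T\beta_\lambda-\rho_\lambda$ is nonzero at $\lambda_0$, so it has at most one root. By Lemma A.5, neuron 1 has the same slope $\lambda_*\neq\lambda_0$ in all patterns whose piece is $\ell$.

Suppose Walls$(g,y)$ returns a list $N$ with no multiple of a wall of neuron 1. By Lemmas A.5 and A.6, every gradient in $N$ is orthogonal to $\beta_{\lambda_*}$. Since $u_1^T\beta_{\lambda_*}=1$, one of the final basis vectors or its negative, say $e$, satisfies $u_1^Te<0$.

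At $y+M(y)e$, the pre-activation of neuron 1 lies to the left of all its breakpoints. The neuron has slope $\lambda_0$ there, so $\pi_g(y+M(y)e)\neq\ell$. This contradicts the stopping rule. ∎

### A.5 Step 3: splitting off a block

**Lemma A.8.** *Let $\psi$ be a nonconstant difference of two pieces of $g$, and let $X$ be finite. A polynomial-time procedure either rejects $\psi$ or returns a vector $q$ and functions $\Phi:\mathbb R\to\mathbb R^d$, $\chi:\mathbb R\to\mathbb R$ such that $\nabla\psi^Tq=-1$ and*

$$g(x)=g_q\big(x-\Phi(\psi(x))\big)+\chi(\psi(x))\qquad\text{for all }x\in X.\tag{5}$$

*The functions $\Phi,\chi$ are linear combinations of $\operatorname{poly}(B)$ shifted ReLUs. For ReLU targets, both are multiples of $\sigma$. If $\psi$ is a multiple of a wall of neuron 1, the procedure does not reject.*

*Proof.* **The data structure.** We maintain finitely many cut points, which divide $\mathbb R$ into open intervals. Initially the cuts are $\pm K$. For ReLU targets we instead use the single cut $0$.

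Each interval $I$ has a set $P_I$ of pieces, initially empty, and a basic solution $(\beta_I,\rho_I)$ of the linear system

$$\nabla\psi^T\beta=1,\qquad\nabla\ell^T\beta=\rho\quad(\ell\in P_I).\tag{6}$$

Let $\beta(\tau),\rho(\tau)$ be the step functions with these values, and let $\beta_-,\rho_-$ be their values on the leftmost interval. Define

$$q=-\beta_-,\qquad\Phi(\tau)=\int_{-\infty}^\tau(\beta(t)-\beta_-)\,dt,\qquad\chi(\tau)=\int_{-\infty}^\tau(\rho(t)-\rho_-)\,dt .$$

Both $\Phi$ and $\chi$ are linear combinations of the functions $\sigma(\tau-\theta)$, where $\theta$ ranges over the cuts.

**The test.** For $x\in X$, put $x'=x-\Phi(\psi(x))$ and consider the path

$$x(\tau)=x+\int_{\psi(x)}^\tau\beta(t)\,dt .$$

It satisfies $\psi(x(\tau))=\tau$. Let $Q$ be a common denominator of $q$. Choose an integer $T\ge QM(x')$ such that $\psi(x)-T$ lies in the leftmost interval, taking the least one. Test whether

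$$g(x(\tau))=g(x)+\int_{\psi(x)}^\tau\rho(t)\,dt\tag{7}$$

holds at every cut and at $\tau=\psi(x)-T$ and $\tau=\psi(x)-2T$.

Suppose all tests pass. The last two say that

$$g(x'+T'q)=g(x)-\chi(\psi(x))-T'\rho_-\qquad\text{for }T'\in\{T,2T\}.$$

By (3), applied to the integer direction $Qq$, this gives $g_q(x')=g(x)-\chi(\psi(x))$. This is (5), and we return.

**The update.** Suppose a test fails. Equation (7) holds trivially at $\tau=\psi(x)$, which we include among the test values. Between some two consecutive test values, the increments of the two sides of (7) must differ. The corresponding part of the path is a segment in direction $\beta_I$, for a single interval $I$.

Apply Lemma A.3 to this segment, after clearing the denominator of $\beta_I$. It gives a piece $\ell$, at a point where $\psi\in I$, such that $\nabla\ell^T\beta_I\ne\rho_I$. Add $\ell$ to $P_I$, solve (6) again, and repeat the tests. Each addition strictly shrinks the affine solution set of (6). So each interval receives at most $d+1$ additions.

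If (6) becomes infeasible, we reject in the ReLU case. In the general case, we split $I$ into two intervals with empty sets of pieces, as follows.

- If $I$ is bounded and longer than $K^{-2}$, cut at its midpoint.
- If $I$ has length at most $K^{-2}$, it contains at most one rational of height at most $K$. Find this rational by continued fractions [18] and cut there.

We reject if $I$ is unbounded, if the required rational does not exist, or if the total number of splits would exceed $B(3\log_2K+2)$. The procedure thus makes polynomially many updates.

**A wall of neuron 1 is accepted.** Suppose $\psi$ is a nonzero multiple of a wall of neuron 1. The breakpoints of this neuron correspond to at most $B$ values of $\psi$, which we call *true cuts*. Each has the form $\mu(\theta'-\theta)$, where $\psi=\mu(z_1-\theta)$. Its height is therefore at most $2K_0^4\le K$.

If an interval $I$ contains no true cut, then neuron 1 has a single slope $\lambda$ on $\{\psi\in I\}$. By Lemma A.5, the pair $(\beta_\lambda/\mu,\rho_\lambda/\mu)$ solves (6), whichever pieces have been added. Such an interval is never split and causes no rejection.

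For ReLU targets, the only true cut is $0$, so we are done. In general, neither unbounded interval contains a true cut. Each true cut lies in at most $3\log_2K+1$ intervals that are split at their midpoints. One further split makes it a cut point. Hence no rejection rule applies. ∎

### A.6 Completing the proof

Start with $g=f$ and the given set $X$, and repeat the following round.

1. Apply Lemma A.4, and replace $g$ by $g_p$. If $r=0$, then $g$ is affine. Compute it and stop.
2. Run Walls$(g,y_i)$ for $i=0,\dots,r$.
3. Apply Lemma A.8 to the returned functions until one, say $\psi$, is accepted. Record $(\psi,\Phi,\chi)$. Replace $g$ by $g_q$, and replace each $x\in X$ by $x-\Phi(\psi(x))$.

**Termination.** Lemmas A.7 and A.8 show that some candidate is accepted in every round that reaches step 3. For any accepted candidate, $\nabla\psi\in\mathcal D(g)$ and $\nabla\psi^Tq=-1$. By (4),

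$$\mathcal D(g_q)\subsetneq\mathcal D(g),\qquad\nabla\psi\notin\mathcal D(g_q).\tag{8}$$

The algorithm therefore records $n\le k$ triples $(\psi_s,\Phi_s,\chi_s)$ and ends with an affine function $\ell$.

**The hypothesis.** Define

$$h_0=x,\qquad h_s=h_{s-1}-\Phi_s(\psi_s(h_{s-1})),\qquad\hat f(x)=\ell(h_n)+\sum_{s=1}^n\chi_s(\psi_s(h_{s-1})).$$

Lemma A.4 and (5), applied round by round, give $\hat f=f$ on the original set $X$. Accumulating the last sum in one extra coordinate makes $\hat f$ a ReLU ResNet with $n$ blocks.

For ReLU targets, each block has one neuron, so $\hat f$ unrolls into the form (1) with reads $\nabla\psi_1,\dots,\nabla\psi_n$. By (8), none of these vectors lies in the span of the later ones. Hence they are independent.

**Bit complexity.** Apart from the stored vector $P$, all directions used by the algorithm are computed from linear systems whose coefficients have height at most $K_0$. Their heights are at most $2^{\operatorname{poly}(B)}$, independently of $X$ and of the round. The same bound holds for the cuts, the numbers $\rho_I$, and the functions $\psi_s$ and $\ell$. This proves the bound on the size of $\hat f$.

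Each new point is obtained from one earlier point by the perturbation in Lemma A.1, by a step or bisection along such a direction, or by following a path in Lemma A.8. The formulas for $M$ and $\eta$ show that each operation multiplies the height by at most $2^{\operatorname{poly}(B)}$. The same is true of the update $P\leftarrow M(q)P+q$, for integer $q$, that maintains $g=f_P$.

Bit lengths therefore grow additively over polynomially many operations. Each evaluation of $g$ takes two queries to $f$, of polynomial length. The total running time is polynomial in $B$ and the encoding length of $X$. ∎

## B Proof of Theorem 5

**Finding all walls of a cell.** Let $y$ be generic, with pattern $\omega$ and piece $\ell$. By transparency and Lemma A.6, Walls$(f,y)$ returns multiples of the functions $z_{j,\omega}$.

It returns all $k$ of them. If one were missing, then by (2) its gradient would not be orthogonal to every vector of the final basis. Moving along one of these vectors or its negative would leave $C_\omega$. By transparency the piece would change, contradicting the stopping rule.

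**Choosing a representation.** Call the returned functions $\psi_1,\dots,\psi_k$, with signs chosen so that $\psi_j(y)<0$. The identity $\sigma(z)=z+\sigma(-z)$ lets us reverse the sign of any neuron while keeping the form (1). Positive homogeneity lets us rescale it. Neither operation changes the cells. After relabeling, $f$ therefore has a representation

$$z_j=\psi_j+\sum_{i<j}A_{ji}\sigma(z_i),\qquad f=\ell+\sum_jc_j\sigma(z_j),$$

with new coefficients $A,c$. These have heights $2^{\operatorname{poly}(B)}$, since $\psi_j+A_{ji}\psi_i$ is a multiple of a wall and $\ell+c_i\psi_i$ is a piece.

**Recovering the coefficients.** Choose $\varepsilon=2^{-\operatorname{poly}(B)}$ small enough that $\varepsilon|A_{ji}|<1$ for all $i,j$. For each $i$, solve for a point with $\psi_i=\varepsilon$ and $\psi_j=-1$ for all $j\ne i$. This point lies in the interior of the cell where only neuron $i$ is active. Make it generic using Lemma A.1.

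The piece there is $\ell+c_i\psi_i$, which gives $c_i$. Calling Walls there returns multiples of $\psi_i$ and of $\psi_j+A_{ji}\psi_i$ for $j\ne i$, where $A_{ji}=0$ if $j<i$. Expanding these functions in $\psi_1,\dots,\psi_k$ gives column $i$ of $A$. None of this requires knowing the order of the neurons, and a topological sort of $A$ supplies a valid order.

**Almost all networks are transparent.** Identify patterns with vectors $\omega\in\{0,1\}^k$. In the original parameters, the chain rule gives

$$\nabla\ell_\omega=w+\sum_j\omega_j\gamma_j(\omega)u_j,\qquad\gamma_j(\omega)=c_j+\sum_{i>j}\omega_iA_{ij}\gamma_i(\omega).$$

Suppose every $\gamma_j(\omega)$ is nonzero. Given two distinct patterns, let $j$ be the last index where they differ. They have the same value of $\gamma_j$, so the coefficient of $u_j$ in the difference of their gradients is nonzero. Hence the network is transparent.

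Each $\gamma_j(\omega)$ is a nonzero polynomial in the parameters. In (1), it equals $c_j$ when $A=0$. In a ResNet, it equals $w^Tv_j$ when all other columns $v_i$ vanish. A finite union of zero sets of nonzero polynomials has measure zero. Finally, for one hidden layer $A=0$, so $\gamma_j=c_j\neq0$. ∎

## C Proof of Proposition 6

Let $C:\{0,1\}^n\to\{0,1\}$ be a pseudorandom function computed by a NOR circuit. Replacing each gate by $\sigma(1-\alpha-\alpha')$ gives a nonnegative ReLU network $G$ that equals $C$ on Boolean inputs. Define

$$r_i(x)=\min\{1,\sigma(3x_i-1)\},\qquad\mu(x)=\sigma\big(\min_i|6x_i-3|-1\big),\qquad f(x)=\min\{G(r(x)),\mu(x)\}.$$

This is a ReLU network of polynomial size. Adding unused input coordinates ensures $k\le d$.

If some $x_i\in[1/3,2/3]$, then $\mu(x)=0$ and $f(x)=0$. Otherwise $r(x)$ is Boolean and $f(x)=\min\{C(r(x)),\mu(x)\}$. Thus each value query to $f$ can be answered with at most one query to $C$.

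On the Boolean cube, $\mu=2$ and $f=C$. A polynomial-time learner for $f$ under the uniform distribution on the cube would therefore predict $C$ at a fresh random input. This contradicts pseudorandomness. ∎
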